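\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}

\begin{document}

\title{Extra Vectors Do Not Help in\\ Worst-Case Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noiseless mixed linear regression, each of $N$ linear equations in $k$ unknowns is satisfied by one of two hidden vectors. Yi, Caramanis and Sanghavi showed that finding two such vectors is NP-hard in general. Their hard instances, however, are solved at a glance by three vectors. We ask how many vectors an efficient algorithm needs in order to fit data that two vectors fit exactly.

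We show that it needs almost one per equation. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can fit the equations with $N^{1-\epsilon}$ vectors, or even find one vector that satisfies $N^{\epsilon}$ of them. Unless $\mathrm{P}=\mathrm{NP}$, no fixed power of $k$ is enough. The result extends to the squared loss, where the guarantee obtained by drawing the vectors at random is optimal up to a factor $N^{\epsilon}$. The symmetric model, with hidden vectors $\pm\beta^*$, behaves differently: there, NP-hardness of a gap beyond order $\sqrt{k}\log N$ would imply $\mathrm{NP}=\mathrm{coNP}$.
\end{abstract}

\section{Introduction}

This paper is about {\em mixed linear regression} with no assumption on the measurement vectors. We are given rational data $(y_i,\x_i)\in\R\times\R^k$ such that, for $i=1,\ldots,N$,
\[
y_i=\iprod{\x_i}{\beta_1^*}\quad\text{or}\quad y_i=\iprod{\x_i}{\beta_2^*}.
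\]
We call a system of equations {\em mixed} if such $\beta_1^*,\beta_2^*$ exist. It is {\em normalized} if, in addition, $\|\x_i\|_2\le 1$ for all $i$ and both vectors can be taken of norm at most one. An algorithm may answer with a list of any length $L$, and is charged
\[
\cL(\beta_1,\ldots,\beta_L):=\sum_{i=1}^N\ \min_{l\le L}\ \bigl(y_i-\iprod{\x_i}{\beta_l}\bigr)^2 .
\]
A list of zero loss is a {\em cover}.

For $L=2$ this is the loss of Yi, Caramanis and Sanghavi \cite{YCS}. They motivate their Gaussian assumption on the $\x_i$ by proving that, in general, it is NP-hard to decide whether a cover of size two exists. Their instance has $2k+1$ equations: $k$ of them say $\beta=\mathbf{a}$, another $k$ say $\beta=0$, and the last prescribes the sum of the coordinates. A third vector therefore removes the difficulty altogether. Fitting more components than the data contain is a common remedy for bad local minima, and it is natural to ask whether it also disposes of the hardness. Would three vectors always do, or $\log N$, or some power of $k$?

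{\bf Contribution of this paper:} We show that none of these suffices. A cover of size $O(N/\log N)$ is easy to find, and a cover of size $N^{1-\epsilon}$ is NP-hard to find under randomized reductions. Although one of the hidden vectors satisfies half of the equations, it is hard to satisfy $N^\epsilon$ of them. Nor is this an artifact of asking for exact fits: on normalized systems, $L$ vectors drawn without looking at the data have loss $O(N/L^2)$, and loss $N^{1-\epsilon}/L^2$ is hard to reach. The main step is a deterministic reduction whose gap exceeds any prescribed power of the dimension.

\subsection{Related Work}

With Gaussian measurements the problem is tractable. After \cite{YCS}, a convex formulation for two components was given in \cite{CYC}, and exact recovery in polynomial time is now known for any number of components \cite{CQW}. The loss $\cL$ is studied as a criterion for list prediction in \cite{PMSG}. Generalized PCA \cite{VMS} needs no Gaussian assumption, and succeeds from $O(k^2)$ equations when they determine the quadric $(y-\iprod{\x}{\beta_1^*})(y-\iprod{\x}{\beta_2^*})=0$. Our instances have far more than $k^2$ equations.

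The closest earlier results are the NP-hardness of deciding whether two vectors suffice \cite{YCS}, of partitioning a system into the fewest feasible subsystems \cite{AM}, and of covering points by two hyperplanes \cite{Bentert}. We know of no earlier result that excludes finding a cover of size three for a mixed system. The largest feasible subsystem of an {\em arbitrary} system is hard to approximate within $N^{1-\epsilon}$ \cite{FR}, and it is hard to satisfy an $\epsilon$ fraction of the equations when a $1-\epsilon$ fraction can be satisfied \cite{GR}; see also \cite{BHIRW}. These results promise nothing about the equations that the good solution violates, whereas we need all of them to share a second solution. The usual way to enlarge the gap, by adding equations together, destroys this property: the sum of two equations from different components need not belong to either.

Our question is a covering problem in the sense of \cite{GHS,DK}, and resembles approximate coloring. The answer is more extreme than for coloring, since a $3$-colorable graph on $N$ vertices can be efficiently colored with $O(\sqrt N)$ colors \cite{Wig}.

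Several of our tools are borrowed. Relaxing label cover to linear equations is due to \cite{ABSS}, and our signed labelings are a real version of the super-assignments of \cite{DKRS}. We hash as in CountSketch \cite{CCF}, and use expander walks as in \cite{AFWZ}. The four-bit function in Section \ref{sec:reduction} is that of Ambainis \cite{Amb}. That its iterates have low degree, yet cannot be made constant by fixing few inputs, is exploited in \cite{OWZST}; the use of such iterated functions to build low-rank objects goes back to \cite{NW}.

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$, and $\log$ is to base two. For a map $\pi:\Sigma\to\Sigma'$ and $\lambda\in\R^{\Sigma}$, the vector $\pi_*\lambda\in\R^{\Sigma'}$ has entries $(\pi_*\lambda)(a')=\sum_{a:\pi(a)=a'}\lambda(a)$. A function $c:\{\pm1\}^I\to\R$ has a unique expansion $c(\xi)=\sum_{J\subseteq I}\widehat c(J)\prod_{p\in J}\xi_p$, and its degree is the largest $|J|$ with $\widehat c(J)\neq0$. The restrictions of $\xi$ to a set $G$ and to its complement are $\xi_G$ and $\xi_{-G}$. A vector is {\em $(g,\theta)$-rich} if at least $g$ of its entries have absolute value at least $\theta$.

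\section{Algorithms}

There are two simple ways to use a long list. The {\em block method} cuts the system into groups of $\lceil\log N\rceil$ equations and covers each group with two vectors by exhaustive search. {\em Random guessing} draws $L$ independent vectors from $\mathcal N(0,I)$. In this section we describe the reduction which shows that neither can be improved by much.

\subsection{The Reduction}\label{sec:reduction}

We first construct {\em checks}, which are affine maps $\tau:\R^k\to\R^k$. A vector $\beta$ passes a check if $\tau(\beta)=0$. Single equations are obtained at the very end, as linear combinations of the coordinates of one check.

{\bf Idea:} Suppose an NP witness consists of one label at each of many sites, and encode a label by its indicator vector. Let $\beta$ have room for two copies $T^+,T^-$ of this encoding. The intended solutions put the witness in one copy and zero in the other. Choose a site, color its possible labels $\pm1$ at random, and require $T^+$ to vanish on the labels colored $+1$ and $T^-$ on those colored $-1$. One of the two intended solutions always passes. A table with $g$ nonzero entries at that site passes with probability $2^{-g}$.

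This argument cannot give a gap beyond $k$, because there are fewer than $k$ sites and a dishonest table may look honest at one of them. So we choose $4^t$ sites, and let a function $F_t$ of their colors decide which intended solution passes. The checks will involve products of only $(t+1)2^t$ indicators, and this is the power to which the dimension is raised. A dishonest table will have to look honest at $3^t$ of the sites, and this is the power to which its chance of passing is raised.

{\bf Projection systems.} A projection system consists of finitely many {\em sites} $v$ with finite alphabets $\Sigma_v$, a set of {\em links} $(v,v',\pi)$ with $\pi:\Sigma_v\to\Sigma_{v'}$, and a nonempty collection of {\em test sites}. A {\em labeling} chooses $a_v\in\Sigma_v$ at each site so that $\pi(a_v)=a_{v'}$ on every link. A {\em signed labeling} chooses $\lambda_v\in\R^{\Sigma_v}$ at each site so that
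\[
\sum_a\lambda_v(a)=1\ \text{ at every site},\qquad \pi_*\lambda_v=\lambda_{v'}\ \text{ on every link}.
\]
Our input is the system of Proposition \ref{prop:rich} below. It comes with a size parameter $n$ and has at most $n^{c_0}$ pairs $(v,a)$, where $c_0\ge10$ is an absolute integer constant.

{\bf The function $F_t$.} On $\{\pm1\}^4$ let
\[
f(\xi)=\tfrac12(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_4-\xi_4\xi_1).
\]
The four signed terms have product $-1$, so $f$ takes values in $\{\pm1\}$. Let $F_0$ be the identity on one bit. To evaluate $F_t$ on $4^t$ bits, apply $F_{t-1}$ to each quarter of the input and then apply $f$. The only {\em block} of $F_0$ is its single position. A block of $F_t$ is the union of two blocks of $F_{t-1}$ that lie in different quarters, so it has $2^t$ positions.

\begin{lemma}\label{lem:gadget}
(1) Every set of fewer than $3^t$ positions is disjoint from some block of $F_t$.

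(2) For each block $G$ and each $b\in\{\pm1\}$ there is a map $\sigma_{G,b}$ from $\{\pm1\}^{[4^t]\setminus G}$ to $\{\pm1\}^G$ such that $\xi_G=\sigma_{G,b}(\xi_{-G})$ implies $F_t(\xi)=b$, and such that for every $\alpha\in\{\pm1\}^G$ the function
\[
c_{G,b,\alpha}(\xi_{-G}):=\mathbf 1\{\sigma_{G,b}(\xi_{-G})=\alpha\}
\]
has degree at most $t2^t$.
\end{lemma}

{\bf The unknowns.} Fix a constant $t\ge1$, and put
\[
m=4^t,\qquad D=2^t,\qquad R=(t+1)2^t,\qquad k=n^{(c_0+1)R}.
\]
A {\em record} is a set $\rho$ of at most $R$ triples $(p,v,a)$, where $p\in[m]$, $v$ is a site, $a\in\Sigma_v$, and the positions $p$ are distinct. There are at most $2^mn^{c_0R}\le k/2$ records when $n$ is large. The vector $\beta\in\R^k$ consists of two tables $T^+,T^-$ indexed by records, followed by unused coordinates.

Let $\cK\subseteq\R^k$ be the affine space defined by $T^+(\emptyset)+T^-(\emptyset)=1$ and the following equations. For each sign $b$, each record $\rho$ with $|\rho|<D$, and each position $p$ not used in $\rho$, the vectors $\mu_v(a)=T^b(\rho\cup\{(p,v,a)\})$ must satisfy
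\begin{equation}\label{eq:consistent}
\sum_a\mu_v(a)=T^b(\rho)\ \text{ at every site},\qquad \pi_*\mu_v=\mu_{v'}\ \text{ on every link}.
\end{equation}
Thus $\mu/T^b(\rho)$ is a signed labeling whenever $T^b(\rho)\ne0$.

{\bf The checks.} A check is specified by test sites $v_1,\ldots,v_m$ and colorings $\chi_p:\Sigma_{v_p}\to\{\pm1\}$. For a block $G$, a sign $b$, labels $a=(a_p)_{p\in G}$ with $a_p\in\Sigma_{v_p}$, and $\alpha\in\{\pm1\}^G$, define the linear form
\begin{equation}\label{eq:form}
\Phi_{G,b,a,\alpha}(\beta)=\sum_{\substack{J\subseteq[m]\setminus G\\ |J|\le t2^t}}\widehat c_{G,b,\alpha}(J)\sum_{(a_p)_{p\in J}}\ \prod_{p\in J}\chi_p(a_p)\ \cdot\ T^b\bigl(\{(p,v_p,a_p):p\in G\cup J\}\bigr).
\end{equation}
The check uses the forms in which $\alpha$ equals $\chi(a):=(\chi_p(a_p))_{p\in G}$. There are at most $2^{m+1}n^{c_0D}\le k$ of them. Algorithm \ref{alg:checks} gives the full procedure.

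\begin{algorithm}[h]
\caption{Construction of the checks}\label{alg:checks}
\begin{algorithmic}[1]
\REQUIRE A projection system with parameter $n$, and a constant $t$
\STATE If $\cK$ has no point of norm at most $\sqrt k$, output the single check $\tau\equiv(1,0,\ldots,0)$ and stop
\STATE $\Pi\leftarrow$ the orthogonal projection of $\R^k$ onto the affine space $\cK$
\FOR{all test sites $v_1,\ldots,v_m$ and all colorings $\chi_1,\ldots,\chi_m$ from the sample space of Fact \ref{fact:spaces}(2), with $\zeta=n^{-3^t}$}
\STATE Add the check $\tau(\beta)=\bigl(\Phi_{G,b,a,\chi(a)}(\Pi\beta)\bigr)_{G,b,a}$, padded with zeros to length $k$
\ENDFOR
\ENSURE The list of checks
\end{algorithmic}
\end{algorithm}

In line 3 we regard every alphabet as a subset of $[n^{c_0}]$ and use one sample space for all of them. In a uniformly random check, therefore, the $v_p$ and the $\chi_p$ are all independent. For fixed $t$ the algorithm runs in polynomial time and its output is rational.

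\section{Main Results}

We begin with what the two simple methods achieve.

\begin{proposition}\label{prop:easy}
On a mixed system, the block method finds a cover of size $O(N/\log N)$ in polynomial time. On a normalized mixed system, random guessing has $\E\,\cL\le CN/L^2$ for every $L$, where $C$ is an absolute constant.
\end{proposition}

The lower bounds come in two steps. The first produces a projection system in which a dishonest table has more than logarithmically many sizeable entries at nearly every test site. Here and below, $n$ may be assumed to exceed any prescribed constant, and
\[
g:=\lceil\log^2n\rceil .
\]

\begin{proposition}\label{prop:rich}
There is a deterministic polynomial-time map from a 3CNF formula $\varphi$ to an integer $n$ and a projection system with at most $n^{c_0}$ pairs $(v,a)$, with the following properties. If $\varphi$ is satisfiable, the system has a labeling. Otherwise, for every signed labeling $\lambda$, the vector $\lambda_v$ is $(g,n^{-10})$-rich for all but an $n^{-1/2}$ fraction of the test sites $v$.
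\end{proposition}

The second step is the heart of the paper. It turns this fixed polynomial bound into an arbitrary power of the dimension.

\begin{proposition}\label{prop:checks}
Given $A\ge1$, choose $t$ so that $3^t\ge3A(c_0+1)(t+1)2^t$, and run Algorithm \ref{alg:checks} on the system of Proposition \ref{prop:rich}. Every coordinate $\tau_j$ of every check has $|\tau_j(0)|\le k$ and $\|\nabla\tau_j\|_2\le\sqrt k$. Moreover:

(1) If $\varphi$ is satisfiable, there are $\beta_1^*,\beta_2^*\in\{0,1\}^k$ such that every check vanishes at one of them.

(2) Otherwise, for every $\beta\in\R^k$, all but a $k^{-A}$ fraction of the checks have $\|\tau(\beta)\|_\infty\ge1/k$.
\end{proposition}

Our two theorems follow by compressing checks into equations. The first measures the gap against the dimension.

\begin{theorem}\label{thm:dim}
For every constant $A$, it is NP-hard under deterministic many-one reductions to distinguish mixed systems in $k$ unknowns from systems in which no vector satisfies more than a $k^{-A}$ fraction of the equations.
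\end{theorem}

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm covers every mixed system with $k^{O(1)}$ vectors. The second theorem measures the gap against the number of equations, and allows approximate fits. In its negative instances, no linear function fits much better than it would fit responses drawn uniformly from $[-1,1]$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a randomized polynomial-time map from a 3CNF formula $\varphi$ to a system with $\|\x_i\|_2\le1$ and $|y_i|\le1$, with the following properties. If $\varphi$ is satisfiable, the system is always mixed and normalized. Otherwise, with probability at least $0.9$,
\begin{equation}\label{eq:noise}
\#\{i:\ |y_i-\iprod{\x_i}{\beta}|\le\eta\}\ \le\ N^{\epsilon}(1+\eta N)\qquad\text{for all }\beta\in\R^k\text{ and }\eta\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
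Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\epsilon\in(0,1)$. No randomized polynomial-time algorithm can do any of the following with probability $2/3$ on all sufficiently large normalized mixed systems:
\begin{enumerate}
\item[(a)] find a vector that satisfies $N^\epsilon$ equations;
\item[(b)] find a cover of size at most $N^{1-\epsilon}$;
\item[(c)] find a list, of any length $L\le N^{1-\epsilon}$, whose loss is at most $N^{1-\epsilon}/L^2$.
\end{enumerate}
\end{corollary}

So both guarantees of Proposition \ref{prop:easy} are optimal up to $N^\epsilon$. We have not derandomized Theorem \ref{thm:main}. Under $\mathrm P\neq\mathrm{NP}$ alone, Theorem \ref{thm:dim} with $A=1$ excludes covers of size $N^c$ for some absolute $c>0$.

Much of the literature takes $\beta_2^*=-\beta_1^*$, in which case the problem is real phase retrieval. Call such a mixed system {\em symmetric}. Our last result shows that Theorem \ref{thm:dim} has no analogue for symmetric systems unless $\mathrm{NP}=\mathrm{coNP}$.

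\begin{proposition}\label{prop:sym}
There is an absolute constant $C$ such that the following promise problem is in $\mathrm{coNP}$. The positive instances are the symmetric systems. The negative instances are the systems in which every vector satisfies fewer than $N/(C\sqrt k)$ equations. The same holds if the negative instances are the systems with no cover of size at most $1+C\sqrt k\ln N$.
\end{proposition}

\section{Proofs}

We prove Propositions \ref{prop:rich} and \ref{prop:checks}, and then the two theorems. Propositions \ref{prop:easy} and \ref{prop:sym} and the supporting lemmas are proved in the appendix.

We use three known results. A {\em label cover} instance of size $n$ is a bipartite graph with at most $n$ vertices and at most $n$ edges, an alphabet $\Sigma$ of size at most $n$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,w)$. Its value is the largest fraction of edges with $\pi_e(a_u)=a_w$, over all choices of labels.

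\begin{fact}[\cite{DS}, building on \cite{MR}]\label{fact:lc}
For every constant $c$, it is NP-hard to distinguish label cover instances of size $n$ and value $1$ from those of value at most $(\log n)^{-c}$.
\end{fact}

\begin{fact}\label{fact:spaces}
The following objects can be constructed deterministically in time polynomial in their size.

(1) For $B$ a power of two, sample spaces of size $\mathrm{poly}(n,B)$ of pairwise independent uniform maps $[n]\to[B]$ and of four-wise independent uniform maps $[n]\to\{\pm1\}$. (Use polynomials of degree at most one and three over a field of characteristic two.)

(2) \cite{NN} A sample space of size $\mathrm{poly}(q/\zeta)$ of maps $[q]\to\{\pm1\}$ in which any prescribed values at any $g$ distinct points occur with probability at most $2^{-g}+\zeta$.

(3) \cite{Alon,AFWZ} For every large $M$, a $g^{O(1)}$-regular multigraph on $M$ vertices in which a random walk with $\ell$ vertices stays inside any given set of density $\delta$ with probability at most $(\delta+1/g)^\ell$. (Take a power of a constant-degree expander.)
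\end{fact}

\begin{fact}[Relative Vapnik--Chervonenkis bound; see {\cite[Section 5.1]{BBL}}]\label{fact:vc}
Suppose a class of sets cuts at most $S$ different subsets from any $2N$ points. Given $N$ independent points with law $P$, with probability at least $1-\delta$ every set $U$ in the class contains at most $2NP(U)+4\ln(4S/\delta)$ of them.
\end{fact}

\subsection{Proof of Proposition \ref{prop:rich}}

We need to shrink an alphabet without losing richness, in spite of possible cancellations. The following lemma does this.

\begin{lemma}\label{lem:hash}
Let $g\ge6$ and $g^6\le B\le2g^6$. Let $h:\Sigma\to[B]$ be pairwise independent and $s:\Sigma\to\{\pm1\}$ four-wise independent, both uniform and independent of each other. If $\lambda\in\R^\Sigma$ is $(g,\theta)$-rich, then $(h,s)_*\lambda$ is $(g,\theta/(6g))$-rich with probability at least $1-5/g$.
\end{lemma}

Apply Fact \ref{fact:lc} with $c=5$. An instance of bounded size can be solved directly and replaced by a fixed large instance with the same answer, so we may take $n$ large. Then $(\log n)^{-5}\le g^{-2}$. We build the system in three layers.

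The first layer is the label cover instance, with a site for each vertex and a link $(u,w,\pi_e)$ for each edge.

For the second layer, let $B\in[g^6,2g^6]$ be a power of two. For each edge $e=(u,w)$ and each pair $(h,s)$ from Fact \ref{fact:spaces}(1), add a site with alphabet $[B]\times\{\pm1\}$, and link $u$ to it by the map $(h,s)$.

For the third layer, put the graph of Fact \ref{fact:spaces}(3) on the second-layer sites, and let $\ell=\lceil\log n/\log g\rceil$, so that $n\le g^\ell\le ng$. For each walk with $\ell$ vertices, add a site with alphabet $([B]\times\{\pm1\})^\ell$, and link it to the vertices of the walk by the coordinate projections. These are the test sites.

A test site has at most $(4g^6)^\ell\le4^\ell(ng)^6\le n^7$ labels, and there are $\mathrm{poly}(n)\,g^{O(\ell)}=\mathrm{poly}(n)$ walks. This gives the size bound. If $\varphi$ is satisfiable, a perfect assignment of the first layer extends to a labeling of the other two. Now let $\varphi$ be unsatisfiable, and let $\lambda$ be a signed labeling.

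{\bf First layer.} The entries of each $\lambda_w$ sum to one, so each right vertex $w$ has a label $a_w$ with $|\lambda_w(a_w)|\ge1/n$. For each edge $e=(u,w)$, some $a\in\pi_e^{-1}(a_w)$ then has $|\lambda_u(a)|\ge n^{-2}$. Give each left vertex $u$ a label chosen uniformly from $\{a:|\lambda_u(a)|\ge n^{-2}\}$. If $\lambda_u$ is not $(g,n^{-2})$-rich, each edge at $u$ is satisfied with probability at least $1/g$. The value is at most $g^{-2}$, so such edges form at most a $1/g$ fraction of all edges.

{\bf Second layer.} By this bound and Lemma \ref{lem:hash}, $\lambda_v$ is $(g,n^{-2}/(6g))$-rich for all but a $6/g$ fraction of the second-layer sites $v$.

{\bf Third layer.} The fraction of walks that visit no such rich site is at most $(7/g)^\ell\le7^\ell/n\le n^{-1/2}$. Consider a walk that does visit one. Each of the $g$ large entries there is the sum of at most $n^7$ entries of the walk's vector, and these $g$ sums involve disjoint sets of entries. So the walk's vector has $g$ entries of absolute value at least $n^{-9}/(6g)\ge n^{-10}$. \qed

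\subsection{Proof of Proposition \ref{prop:checks}}

Distinct terms of (\ref{eq:form}) involve distinct records, and $|\widehat c_{G,b,\alpha}(J)|\le1$. So each form has a coefficient vector of norm at most $\sqrt k$. The map $\Pi$ is $1$-Lipschitz, and $\|\Pi(0)\|_2\le\sqrt k$ if the algorithm gets past line 1. This gives the bounds on $\tau_j$, which also hold for the check in line 1.

{\bf Completeness.} Let $(a_v^*)$ be a labeling. Set $T^*(\rho)=1$ if $a=a^*_v$ for all $(p,v,a)\in\rho$, and $T^*(\rho)=0$ otherwise. Both $T^*$ and the zero table satisfy (\ref{eq:consistent}). Hence
\[
\beta_1^*=(T^*,0),\qquad \beta_2^*=(0,T^*),
\]
padded with zeros, lie in $\cK\cap\{0,1\}^k$. So the algorithm gets past line 1, and $\Pi$ fixes both vectors.

Fix a check and let $\xi_p=\chi_p(a^*_{v_p})$. If $T^b=T^*$, then (\ref{eq:form}) gives
\[
\Phi_{G,b,a,\chi(a)}=\mathbf 1\{a_p=a^*_{v_p}\text{ for all }p\in G\}\cdot\mathbf 1\{\sigma_{G,b}(\xi_{-G})=\xi_G\}.
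\]
By Lemma \ref{lem:gadget}(2), this is zero unless $F_t(\xi)=b$. If $T^b=0$, all forms with sign $b$ are zero. So $\beta_1^*$ passes the check when $F_t(\xi)=-1$, and $\beta_2^*$ passes it when $F_t(\xi)=+1$.

{\bf Soundness.} Let $\varphi$ be unsatisfiable. If the algorithm stops in line 1, the claim is clear. Otherwise we may replace $\beta$ by $\Pi\beta$ and assume $\beta\in\cK$. Fix a sign $b$ with $|T^b(\emptyset)|\ge1/2$, and write $T=T^b$. Choose a check uniformly at random. We first use the sites to find a tree of large entries of $T$, and then use the colorings to show that the check detects one of them.

{\bf Growing the tree.} Reveal $v_1,\ldots,v_m$ in order, and build sets of records $\cR_0\subseteq\cdots\subseteq\cR_m$, starting from $\cR_0=\{\emptyset\}$. We maintain that $|\cR_p|\le(1+g)^p$, that records in $\cR_p$ use only positions in $[p]$, and that
\begin{equation}\label{eq:large}
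|T(\rho)|\ge\tfrac12\,n^{-10|\rho|}\qquad\text{for all }\rho\in\cR_p .
\end{equation}
For each $\rho\in\cR_{p-1}$ with $|\rho|<D$, equation (\ref{eq:consistent}) shows that
\[
\lambda^\rho_v(a)=T(\rho\cup\{(p,v,a)\})/T(\rho)
\]
is a signed labeling. Call the position $p$ {\em good} if $\lambda^\rho_{v_p}$ is $(g,n^{-10})$-rich for all these $\rho$, and {\em bad} otherwise. If $p$ is bad, let $\cR_p=\cR_{p-1}$. If $p$ is good, form $\cR_p$ by adding to $\cR_{p-1}$, for each such $\rho$, the records $\rho\cup\{(p,v_p,a)\}$ for the first $g$ labels $a$ with $|\lambda^\rho_{v_p}(a)|\ge n^{-10}$. All three properties are preserved.

The set $\cR_{p-1}$ is determined by $v_1,\ldots,v_{p-1}$. Given these sites, Proposition \ref{prop:rich} and a union bound show that $p$ is bad with probability at most $(1+g)^mn^{-1/2}$. The probability that $3^t$ or more positions are bad is therefore at most
\begin{equation}\label{eq:fail1}
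2^m\bigl((1+g)^mn^{-1/2}\bigr)^{3^t}.
\end{equation}
Suppose that fewer are bad. By Lemma \ref{lem:gadget}(1), some block $G=\{p_1<\cdots<p_D\}$ consists of good positions; take the first such block. Form a tree with root $\emptyset$, in which the children of a node at depth $j-1$ are its $g$ extensions added at step $p_j$. Siblings carry distinct labels. A leaf is a record $\rho_a=\{(p,v_p,a_p):p\in G\}$, which we identify with $a=(a_p)_{p\in G}$. Neither $G$ nor the tree depends on the colorings.

{\bf Assigning targets.} Condition on the sites and on the colorings $\chi_p$ with $p\notin G$. This fixes every number $\Phi_{G,b,a,\alpha}(\beta)$, because (\ref{eq:form}) does not involve the colorings at positions in $G$. Since $\sum_\alpha c_{G,b,\alpha}\equiv1$, the sum $\sum_\alpha\widehat c_{G,b,\alpha}(J)$ is one for $J=\emptyset$ and zero otherwise. Hence
\[
\sum_{\alpha\in\{\pm1\}^G}\Phi_{G,b,a,\alpha}(\beta)=T(\rho_a).
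\]
By (\ref{eq:large}), we can give each leaf $a$ a {\em target} $\alpha(a)\in\{\pm1\}^G$ with
\[
|\Phi_{G,b,a,\alpha(a)}(\beta)|\ \ge\ 2^{-D-1}n^{-10D}\ \ge\ 1/k .
\]
If some leaf has $\chi(a)=\alpha(a)$, then this form is a coordinate of the check, and $\|\tau(\beta)\|_\infty\ge1/k$.

{\bf Hitting a target.} A {\em witness} for a node at depth $j$ is a leaf below it whose colors agree with its target at the positions $p_{j+1},\ldots,p_D$. Each leaf is its own witness, and we want a witness for the root. Reveal the remaining colorings in the order $\chi_{p_D},\ldots,\chi_{p_1}$.

Suppose that, just before $\chi_{p_j}$ is revealed, every node at depth $j$ has a witness, and fix one for each. Consider a node at depth $j-1$. It inherits the witness $a$ of a child if $\chi_{p_j}(a_{p_j})=\alpha(a)_{p_j}$. For this to fail at all $g$ children, $\chi_{p_j}$ must take prescribed values at $g$ distinct labels. By Fact \ref{fact:spaces}(2), this has probability at most $2^{-g}+\zeta$. The tree has at most $g^D$ internal nodes, so the root lacks a witness with probability at most
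\begin{equation}\label{eq:fail2}
g^D\bigl(2^{-g}+n^{-3^t}\bigr).
\end{equation}

Finally, $t$, $m$ and $D$ are constants, $g=n^{o(1)}$, and $2^{-g}\le n^{-\log n}$. For large $n$, the sum of (\ref{eq:fail1}) and (\ref{eq:fail2}) is thus at most $n^{-3^t/3}$. By the choice of $t$, this is at most $k^{-A}$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

We may assume that $A$ is a positive integer. Apply Proposition \ref{prop:checks} with $A+1$ in place of $A$. For each check $\tau$ and each $q\in[k^{A+2}]$, write down the equation
\[
\sum_{j=1}^kq^{j-1}\tau_j(\beta)=0 .
\]
The system has polynomial bit size, and it is mixed if $\varphi$ is satisfiable. Otherwise, fix $\beta$. Whenever $\tau(\beta)\ne0$, the left side is a nonzero polynomial in $q$ with fewer than $k$ roots. So $\beta$ satisfies at most a $k^{-A-1}+k^{-A-1}\le k^{-A}$ fraction of the equations. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

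Apply Proposition \ref{prop:checks} with an integer $A\ge4/\epsilon$, and let $N=k^A$. Note that $\sqrt k$ is an integer, since $R$ is even. Generate $N$ equations independently, as follows. Choose a check $\tau$ and a vector $r\in[N]^k$ uniformly, and define $(y,\x)$ by the identity
\[
y-\iprod{\x}{\beta}=\frac{\iprod{r}{\tau(\sqrt k\,\beta)}}{Nk^2}\qquad\text{for all }\beta\in\R^k .
\]
The bounds on $\tau_j$ give $|y|\le1$ and $\|\x\|_2\le1$. If $\varphi$ is satisfiable, the vectors $\beta_1^*/\sqrt k$ and $\beta_2^*/\sqrt k$ have norm at most one and cover the system.

Now let $\varphi$ be unsatisfiable, and fix $\beta$ and $\eta$. Except with probability $1/N$ over $\tau$, some $j$ has $|\tau_j(\sqrt k\beta)|\ge1/k$. Fix the other coordinates of $r$. As $r_j$ runs over $[N]$, the residual moves in steps of at least $1/(Nk^3)$, so at most $1+2\eta Nk^3$ values of $r_j$ put it in $[-\eta,\eta]$. Therefore
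\[
\mathbb P\bigl[\,|y-\iprod{\x}{\beta}|\le\eta\,\bigr]\le 2/N+2\eta k^3 .
\]
Each set $\{(y,\x):|y-\iprod{\x}{\beta}|\le\eta\}$ is the intersection of two halfspaces of $\R^{k+1}$, so Fact \ref{fact:vc} applies with $S=(2N+1)^{2(k+2)}$. With probability $0.95$, simultaneously for all $\beta$ and $\eta$, the left side of (\ref{eq:noise}) is at most
\[
4+4\eta Nk^3+O(k\log N)\ \le\ k^4(1+\eta N)\ \le\ N^\epsilon(1+\eta N).
\]
The remaining $0.05$ absorbs the error of simulating uniform choices by coin flips. This proves the theorem.

For the corollary, apply the theorem with $\epsilon'=\epsilon/4$, and suppose that (\ref{eq:noise}) holds. Taking $\eta=0$ shows that no vector as in (a) exists. Given a list of length $L\le N^{1-\epsilon}$, take $\eta=1/(4LN^{\epsilon'})$. For large $N$, at most $LN^{\epsilon'}+N/4\le N/2$ equations are fit within $\eta$ by some member of the list. Hence
\[
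\cL\ \ge\ \frac{N\eta^2}{2}\ =\ \frac{N^{1-\epsilon/2}}{32L^2}\ >\ \frac{N^{1-\epsilon}}{L^2},
\]
and no list as in (b) or (c) exists. To decide $\varphi$, run the supposed algorithm for its allotted time and verify its output. This accepts with probability at least $2/3$ if $\varphi$ is satisfiable, and at most $0.1$ otherwise. So $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. \qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:easy}}

A group of $\lceil\log N\rceil$ equations has at most $2N$ partitions into two parts. Each can be tested by Gaussian elimination, and in at least one of them both parts are consistent. This proves the first claim.

In a normalized mixed system, $|y_i|\le\|\x_i\|_2\le1$. So the $i$th term of the loss of random guessing has the law of $\|\x_i\|_2^2\min_l(Z_l-z)^2$, where $|z|\le1$ and the $Z_l$ are independent standard normals. The normal density exceeds $1/20$ on $[-2,2]$, so $\mathbb P[|Z_1-z|\le u]\ge u/10$ for $0\le u\le1$. Thus $\mathbb P[\min_l|Z_l-z|>u]$ is at most $e^{-uL/10}$ for $u\le1$, and at most $0.9^{L-1}\,\mathbb P[|Z_1-z|>u]$ for $u>1$. Integrating against $2u\,du$ gives
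\[
\E\min_l(Z_l-z)^2\le 200/L^2+2\cdot0.9^{L-1}=O(1/L^2).
\]
Summing over $i$ proves the second claim. \qed

\subsection{Proof of Proposition \ref{prop:sym}}

We reduce to the closest vector problem. Aharonov and Regev \cite{AR} prove that, for an absolute constant $c$, the following promise problem is in coNP. Given a lattice in $\R^d$, a target and a number $\Delta$, the positive instances have the target within $\Delta$ of the lattice, and the negative instances have it farther than $c\sqrt d\,\Delta$.

Let $I=\{i:y_i\ne0\}$. If $I$ is empty, the system is symmetric. Otherwise define
\[
V=\bigl\{(\iprod{\x_i}{\beta}/y_i)_{i\in I}\ :\ \iprod{\x_i}{\beta}=0\text{ for all }i\notin I\bigr\},\qquad \Lambda=V\cap\mathbb Z^I .
\]
Then $\dim V\le k$, and the system is symmetric exactly when $\Lambda$ contains a vector in $\{\pm1\}^I$. A basis of $\Lambda$ is computable in polynomial time by Hermite normal form. Linear algebra modulo two then either finds $w_0\in\Lambda$ with all entries odd, or shows that there is none, in which case the system is not symmetric. The vectors of $\Lambda$ with all entries odd are exactly those of $w_0+2\Lambda$. So a symmetric system has $\mathrm{dist}(w_0,2\Lambda)\le\sqrt{|I|}$.

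Conversely, suppose that $\mathrm{dist}(w_0,2\Lambda)\le\gamma\sqrt{|I|}$ with $\gamma\ge1$. Then some $w\in\Lambda$ has odd entries and norm at most $\gamma\sqrt{|I|}$. At least three quarters of its entries lie in $[-2\gamma,2\gamma]$, an interval with at most $3\gamma$ odd integers. So some odd integer $j$ occurs at least $|I|/(4\gamma)$ times. If $\beta$ is a vector that defines $w$, then $\beta/j$ satisfies these equations and all those outside $I$, which is at least $N/(4\gamma)$ in total.

A negative instance therefore has $\mathrm{dist}(w_0,2\Lambda)>(C\sqrt k/4)\sqrt{|I|}$. By Gram--Schmidt, $V$ can be mapped onto $\R^{\dim V}$ by a rational linear map that distorts lengths by at most a factor of two. For large $C$, the result of \cite{AR} applies.

For the last statement, suppose that every nonempty subsystem has a vector that satisfies at least a $1/(C\sqrt k)$ fraction of it. Choosing such vectors greedily gives a cover of size at most $1+C\sqrt k\ln N$. So a system with no such cover has a subsystem that is a negative instance of the first problem. That subsystem, with its certificate, proves that the whole system is not symmetric. \qed

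\subsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
We use induction on $t$. For $t=0$ the first part is trivial, and for the second we take $\sigma_{G,b}\equiv b$.

(1) A set of fewer than $3^t$ positions has fewer than $3^{t-1}$ positions in at least two of the four quarters. Each of these two contains a block that avoids the set, and we take their union.

(2) We first check that $f$ remains nonconstant after any two of its inputs are fixed. If the free inputs are adjacent on the cycle $1,2,3,4$, their product survives as a monomial. Otherwise we use
\[
2f=\xi_2(\xi_1+\xi_3)+\xi_4(\xi_3-\xi_1)=\xi_1(\xi_2-\xi_4)+\xi_3(\xi_2+\xi_4),
\]
and note that in each expression one of the two brackets is nonzero. Note also that $F_t$ has degree at most $2^t$.

Let $G=G'\cup G''$, where $G'$ and $G''$ are blocks in two different quarters. Let $W\in\{\pm1\}^2$ be the pair of values of $F_{t-1}$ on the other two quarters. For each possible value $w$ of $W$, choose values $b'(w),b''(w)$ for the quarters of $G',G''$ that make $f$ equal to $b$. Define $\sigma_{G,b}$ to be $\sigma_{G',b'(W)}$ on $G'$ and $\sigma_{G'',b''(W)}$ on $G''$. Then $\xi_G=\sigma_{G,b}(\xi_{-G})$ forces $F_t(\xi)=b$, and
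\[
c_{G,b,(\alpha',\alpha'')}=\sum_{w\in\{\pm1\}^2}\mathbf 1\{W=w\}\ c_{G',b'(w),\alpha'}\ c_{G'',b''(w),\alpha''}.
\]
The indicator is a product of two factors of the form $(1\pm F_{t-1})/2$. So the degree is at most $2\cdot2^{t-1}+2(t-1)2^{t-1}=t2^t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Let $H$ index the $g$ entries of $\lambda$ of largest absolute value, and rescale so that the smallest of these has absolute value one. Then $|\lambda(a)|\le1$ outside $H$. Put
\[
Z_j=\sum_{a:\,h(a)=j}s(a)\lambda(a),\qquad Y_j=\sum_{a\notin H:\,h(a)=j}s(a)\lambda(a),\qquad \nu=\sum_{a\notin H}\lambda(a)^2 .
\]
The number $Z_j$ is the difference of the entries of $(h,s)_*\lambda$ at $(j,+1)$ and $(j,-1)$. It therefore suffices to find $g$ indices $j$ with $|Z_j|\ge1/(3g)$.

Suppose first that $\nu\le g^4$. The map $h$ is injective on $H$ except with probability $g^2/B\le1/g$. For $a\in H$ we have $\E Y_{h(a)}^2=\nu/B\le g^{-2}$. So $|Y_{h(a)}|\le1/2$ for all $a\in H$, except with probability $4/g$. When both events hold, $|Z_j|\ge1/2$ for the $g$ indices $j\in h(H)$.

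Now suppose that $\nu>g^4$. Expanding, and using the independence assumptions, we find
\[
\E\sum_jY_j^2=\nu,\qquad \mathrm{Var}\sum_jY_j^2\le\frac{2\nu^2}{B},\qquad \E\sum_jY_j^4\le\nu+\frac{3\nu^2}{B}\le\frac{4\nu^2}{g^4}.
\]
By the inequalities of Chebyshev and Markov, $\sum_jY_j^2\ge\nu/2$ and $\sum_jY_j^4\le\nu^2/g^3$, except with probability $8/B+4/g\le5/g$. In that case the indices with $Y_j^2\ge\nu/(4B)$ contribute at least $\nu/4$ to $\sum_jY_j^2$. By Cauchy--Schwarz, there are at least $(\nu/4)^2/(\nu^2/g^3)=g^3/16\ge2g$ of them. At least $g$ of them lie outside $h(H)$, and for these $|Z_j|=|Y_j|\ge\sqrt{\nu/(4B)}\ge1/(3g)$.
\end{proof}

\end{document}
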